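# THE PRICE OF THE OPTIMAL KERNEL IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J_n(f)$ be the least mean integrated squared error of any kernel estimator at the density $f$. We study the smallest factor by which an estimator must exceed $J_n(f)$, uniformly over densities which have a given positive order of $L^2$ smoothness and lie below $A$ times a fixed smooth density with regular tails. An extremal problem for Fourier transforms determines this factor asymptotically to within $A$, for any $A>1$. One estimator, which is told neither the smoothness nor the tails, achieves the upper bound. For densities on $[0,1]$ bounded by $B>1$, in a sufficiently large ball of smoothness $s$, the factor is asymptotic to $\pi B\log n/(2s\log\log n)$. For symmetric unimodal tails satisfying a concavity condition, its order is $\log n$ divided by the sum of the first $\log\log n$ terms of Carleman's moment series. This gives $\log n/\sqrt{\log\log n}$ for normal tails, $\log n/\log\log\log n$ for exponential tails and $\log n$ for Student tails. Every sequence of estimators suffers a loss of the same order, for infinitely many $n$, at some fixed density.

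*Key words and phrases:* Kernel density estimation, optimal kernel, oracle inequality, empirical characteristic function, Carleman's condition, uncertainty principle.

## 1. Introduction and theorem statements

Let $X_1,\dots,X_n$ be independent, with square integrable density $f$ and characteristic function $\phi$. A kernel estimator multiplies the empirical characteristic function $\phi_n$ by a nonrandom function and inverts the product. Watson and Leadbetter (1963) found that the least mean integrated squared error (MISE) obtainable in this way is

$$J_n(f)=\frac1{2\pi}\int\frac{|\phi(t)|^2(1-|\phi(t)|^2)}{1+(n-1)|\phi(t)|^2}\,dt. \tag{1.1}$$

Cline (1990) showed that when $|\phi|$ oscillates, every fixed kernel shape can have arbitrarily small efficiency relative to (1.1). The optimal kernel depends on $f$, and in his Section 2.3 he asked whether a data-based method can recover its performance. We determine how much of it can be recovered. For a class $\mathscr C$ of densities, the *price* of the optimal kernel is

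$$R_n(\mathscr C)=\inf_{\tilde f_n}\ \sup_{f\in\mathscr C}\ \mathrm{MISE}(\tilde f_n)/J_n(f),$$

where the infimum is over all estimators.

Restricted benchmarks can be matched with leading constant one, under suitable conditions. This is known for the best bandwidth (Stone (1984)), the best kernel with monotone transform (Dalelane (2005), Rigollet (2006)) and the best blockwise constant transform (Efromovich (2008)). These benchmarks do not follow the oscillations of $|\phi|$. Bernacchia and Pigolotti (2011) and Thornton (2026) propose empirical versions of the optimal kernel itself. Closest to our problem, Ammous, Dedecker and Duval (2023) threshold $\phi_n$ at each frequency and obtain an oracle inequality with a logarithmic loss.

In the Gaussian sequence model a logarithmic loss is unavoidable (Donoho and Johnstone (1994)), and one might expect the same here. In fact the price depends on the tails of the density, and for light tails it is of smaller order than $\log n$. We describe the tails as follows.

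DEFINITION 1. An *envelope* is a nonnegative, infinitely differentiable function $g\not\equiv0$ such that

(i) $g$ and all its derivatives are square integrable,

(ii) $\int(1+|x|^\gamma)g(x)\,dx<\infty$ for some $\gamma\in(0,1]$,

(iii) for some $C$, $|g'|\le Cg(1+|\log g|)^C$ wherever $g>0$.

For $s,Q>0$, the class $\mathscr D(g,s,Q)$ consists of the densities $f\le g$ with

$$\|f\|_{(s)}^2:=\sup_{T>0}\ T^{2s}\int_{|t|>T}|\phi(t)|^2dt\le Q .$$

Multiples of the normal, logistic and Student densities are envelopes. So is $\exp\{-1/(1-x^2)\}1_{|x|<1}$. The densities in $\mathscr D(g,s,Q)$ may be discontinuous when $s\le1/2$.

Write $\hat w(t)=\int e^{itx}w(x)\,dx$, let $\|\cdot\|$ be the $L^2$ norm, and put

$$\|w\|_g^2=\int\frac{|w|^2}{g},\qquad N_I(G)^2=\int_I\frac{|G|^2}{1+|G|^2},\qquad N=N_{\mathbb R},$$

with $0/0=0$.

DEFINITION 2. For bounded integrable $g\ge0$ and $L>0$, let

$$\Pi_g(L)=\sup\bigl\{\|\hat w\|^2/N(\hat w)^2:\ w\text{ complex valued},\ 0<\|w\|_g^2\le L\bigr\}.$$

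Our estimator discards a frequency when a small reweighting of the sample can flatten $\phi_n$ around it.

DEFINITION 3. Fix a positive integer $k$. For each integer $\tau\in[16k,n^{\log n}]$ put

$$L=\log(\tau/k),\quad \ell=\ell(L)=e^{\sqrt{\log L}},\quad r=\sqrt L\,(1+1/\log L),\quad I_\tau=[\tau,\tau+\ell]. \tag{1.2}$$

For $a\in\mathbb C^n$ let $Y_a(t)=n^{-1/2}\sum_j(1-a_j)e^{itX_j}$. Subject to $\sum|a_j|^2\le r^2$, choose $a$ to minimize the Lebesgue measure of

$$E_\tau=\{t\in I_\tau:|Y_a(t)|>1/\ell\}.$$

(The measure is jointly lower semicontinuous in $a$ and the data, so a measurable minimizer exists.) Set $U_\tau=E_\tau$ if $|E_\tau|\le1/\ell$, and $U_\tau=I_\tau$ otherwise. With $U=[0,16k]\cup\bigcup_\tau U_\tau$, let $f_{n,k}$ be the estimator with Fourier transform $\phi_n(t)1_U(|t|)$.

To choose $k$, put $b_n=\log\log n$ and hold out $\lceil n/b_n\rceil$ observations. From the others compute the estimators above for $k=1,2,4,\dots\le n$, and truncate their values to $[0,b_n]$. Let $f_n^*$ be the candidate which minimizes its squared norm minus twice its average over the held-out observations.

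THEOREM 1.1. *Let $g$ be an envelope and $s,Q,\varepsilon>0$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and all $f\in\mathscr D(g,s,Q)$,*

$$\mathrm{MISE}(f_n^*)\le\bigl[(1+\varepsilon)\Pi_g(L_n(f))+C\bigr]J_n(f),$$

*where $L_n(f)=\max\{1,\log(n^{-1}J_n(f)^{-1-1/(2s)})\}$.*

The next theorem shows that the factor $\Pi_g$ cannot be improved. Suppose

$$\max\Bigl(\frac12,\frac{2s}{2s+1}\Bigr)<\beta\le1,\qquad \Lambda_n=\Bigl(\beta+\frac\beta{2s}-1\Bigr)\log n. \tag{1.3}$$

For $\beta<1$ let $\mathscr C_{n,\beta}=\{f\in\mathscr C:J_n(f)\ge n^{-\beta}\}$, and let $\mathscr C_{n,1}=\mathscr C$.

THEOREM 1.2. *Let $g$ be an envelope with integral one. Let $A>1$, $s>0$, $Q>\|g\|_{(s)}^2$ and $\mathscr C=\mathscr D(Ag,s,Q)$.*

(i) *Under* (1.3),

$$1\le\liminf_{n\to\infty}\frac{R_n(\mathscr C_{n,\beta})}{\Pi_g(\Lambda_n)}\le\limsup_{n\to\infty}\frac{R_n(\mathscr C_{n,\beta})}{\Pi_g(\Lambda_n)}\le A,$$

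*and $f_n^*$ achieves the upper bound.*

(ii) *For every sequence of estimators $\tilde f_n$ there is one density $f\in\mathscr C$ at which, for infinitely many $n$,*

$$\mathrm{MISE}(\tilde f_n)\ge A^{-1}\,\Pi_g\Bigl(\frac{\log n}{2s}\Bigr)J_n(f).$$

It remains to evaluate $\Pi_g$. Let $m_j=\int|x|^jg\big/\int g$, and let

$$S_g(K)=1+\sum_{1\le k\le K}m_{2k}^{-1/(2k)},$$

where an infinite moment contributes zero. Divergence of this series is Carleman's condition for the moment problem.

THEOREM 1.3. *Let $g\ge0$ be bounded, continuous, integrable and not identically zero, and let $L\to\infty$.*

(i) *If $g$ vanishes outside an interval of length $D$, then $\Pi_g(L)\le(\pi D\sup g+o(1))L/\log L$. If $g$ is positive on an open interval of length $D$ with midpoint $x_0$, then $\Pi_g(L)\ge(\pi Dg(x_0)-o(1))L/\log L$.*

(ii) *In all cases $\Pi_g(L)=O(L/S_g(\log L))$.*

(iii) *Suppose $g$ is even and nonincreasing on $[0,\infty)$, and $\log g(e^y)$ is concave in $y$, the value $-\infty$ being allowed. Then $\Pi_g(L)\asymp L/S_g(\log L)$.*

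COROLLARY 1.1. *Let $B>1$ and $s>0$. Let $\mathscr C$ consist of the densities supported by $[0,1]$ with $f\le B$ and $\|f\|_{(s)}^2\le Q$. If $Q$ exceeds a constant depending on $B$ and $s$, then under* (1.3)

$$R_n(\mathscr C_{n,\beta})\sim\frac{\pi B\Lambda_n}{\log\log n};\qquad\text{in particular,}\qquad R_n(\mathscr C)\sim\frac{\pi B}{2s}\,\frac{\log n}{\log\log n}.$$

*The estimator $f_n^*$ attains these values asymptotically.*

Section 2 interprets the results. Section 3 contains the lemmas and Section 4 proves the theorems.

## 2. Comments and examples

### 2.1 *The rate*

Here is an informal account of Definition 2. Add $2n^{-1/2}\mathrm{Re}(w(x)e^{-i\tau x})$ to the density $g$, where $\tau$ is one of $e^L$ possible frequencies. The data cannot locate $\tau$ when $\|w\|_g^2$ is below $L$. The statistician then loses $\|\hat w\|^2/(\pi n)$, while the optimal kernel loses only $N(\hat w)^2/(\pi n)$.

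In a sequence model the whole signal can occupy one coordinate, and the ratio is of order $L$. On the line, a finite $\|w\|_g$ forces $w$ to decay, and an uncertainty principle then forces $\hat w$ to spread. The optimal kernel pays for every frequency at which $|\hat w|>1$. For a signal of full strength, Carleman's sum bounds the measure of those frequencies from below.

### 2.2 *Examples*

Let $g$ be the density proportional to $\exp\{-(1+x^2)^{\alpha/2}\}$, $\alpha>0$. It is an envelope satisfying Theorem 1.3(iii), and $m_{2k}^{1/(2k)}\asymp k^{1/\alpha}$. For the classes of Theorem 1.2 we obtain the following orders.

| Envelope | Order of the price |
|---|---|
| compact support | $\log n/\log\log n$ |
| $\alpha>1$ (normal if $\alpha=2$) | $\log n/(\log\log n)^{1-1/\alpha}$ |
| $\alpha=1$, or logistic | $\log n/\log\log\log n$ |
| $\alpha<1$, or Student | $\log n$ |

Among envelopes as in Theorem 1.3(iii), the price is $o(\log n)$ if and only if Carleman's condition holds.

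Next let $f$ belong to Cline's class $\mathscr F_{\rho/2}$, $\rho>1$, with an algebraic damping function, and suppose $f$ lies below an envelope. With $s=(\rho-1)/2$ we have $\|f\|_{(s)}<\infty$, and his Proposition 1.1 gives $J_n(f)\asymp n^{-2s/(2s+1)}$. Thus $L_n(f)$ is bounded and $\mathrm{MISE}(f_n^*)=O(J_n(f))$. In general $L_n(f)$ measures, on a logarithmic scale, how far the optimal kernel improves on the usual rate $n^{-2s/(2s+1)}$.

### 2.3 *The estimator and its scope*

Several ingredients of Definition 3 have precedents. Thresholds of size $\log(\tau/k)$ are familiar from sparse estimation (Abramovich *et al.* (2006)). Neighboring coefficients are pooled in block thresholding (Hall, Kerkyacharian and Picard (1998)). The constraint on $a$ resembles Euclidean likelihood (Owen (1991)). The role of the reweighting here is to exploit the small sampling noise in the tails without knowing $g$.

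We make no claim that $f_n^*$ can be computed quickly. Unbounded densities are not covered. The restriction $\beta>1/2$ in (1.3) is used in the lower bound, and it is redundant when $s\ge1/2$. The density in Theorem 1.2(ii) is not asserted to belong to Cline's class.

## 3. Preliminary results

Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters, such as $g,s,Q,\varepsilon$, but not on $f,n,k,\tau$ or $L$. The function $\ell(L)$ grows faster than every power of $\log L$ and more slowly than every power of $L$.

Let $P$ be the law of $X_1$, $P_n$ the empirical measure and $\nu_n=\sqrt n(P_n-P)$. Put

$$F=\sqrt n\,\phi,\qquad Y=\sqrt n\,\phi_n,\qquad \xi=Y-F .$$

Since $x/\sqrt{1+x^2}$ is increasing and subadditive on $[0,\infty)$, $N_I$ satisfies the triangle inequality. Also

$$N_I(G)^2\le\min\Bigl(|I|,\int_I|G|^2\Bigr),\qquad \int_I|G|^2\le\bigl(1+\sup_I|G|^2\bigr)N_I(G)^2. \tag{3.1}$$

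We have $|\hat w|^2\le\|w\|_g^2\int g$ and $\|\hat w\|^2\le2\pi\|w\|_g^2\sup g$. The first bound and (3.1), together with a comparison of $w$ and $w/\sqrt A$, give for $A\ge1$

$$1\le\Pi_g(L)\le1+L\int g,\qquad \Pi_g(L)\le\Pi_g(AL)=\Pi_{Ag}(L)\le A\,\Pi_g(L). \tag{3.2}$$

The function $\Pi_g$ is unchanged when $g(x)$ is replaced by $\lambda g(\lambda x+x_0)$, $\lambda>0$. Finally, for $\delta>0$ any $w\in L^2$ splits as

$$w=w_1+w_2,\quad w_1=\frac{wg}{g+\delta},\qquad \|w_1\|_g\le\|w\|_{g+\delta},\quad \|w_2\|\le\sqrt\delta\,\|w\|_{g+\delta}. \tag{3.3}$$

In Lemmas 3.1–3.4, $g$ is an envelope and $f\in\mathscr D(g,s,Q)$.

LEMMA 3.1. (i) *We have $|\hat w(t)-\hat w(t')|\le C\|w\|_g|t-t'|^{\gamma/2}$.*

(ii) *If $|G(t)-G(t')|\le M|t-t'|^{\gamma/2}$ on an interval $I$ with $|I|>2N_I(G)^2$, then $\sup_I|G|\le1+2MN_I(G)^\gamma$.*

(iii) *For $I\subset(0,\infty)$,*
$$(1-\sup_I|\phi|^2)\,N_I(F)^2\le\pi nJ_n(f)\le N_{(0,\infty)}(F)^2 .$$

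(iv) *We have $|\phi(t)|\le C|t|^{-c}$. The sequence $nJ_n(f)$ is nondecreasing, and $c\le nJ_n(f)\le Cn^{1/(2s+1)}$.*

PROOF. Part (i) follows from the Cauchy–Schwarz inequality and $|e^{iy}-1|^2\le4|y|^\gamma$. For (ii), the set in $I$ where $|G|>1$ has measure at most $2N_I(G)^2$. Each point of $I$ is therefore within that distance of a point where $|G|\le1$. Part (iii) is a pointwise comparison of integrands.

Since $\|f\|_g\le1$, part (i) applies to $\phi$. If $|\phi(t)|=a$ with $t>0$, then $|\phi|\ge a/2$ on $[t,t+ca^{2/\gamma}]$. Hence $a^{2+2/\gamma}\le Ct^{-2s}$. Monotonicity of $nJ_n$ is visible in (1.1). As $|\phi|$ takes the value $1/2$, part (i) gives $J_1\ge c$. Finally, (iii) gives $\pi nJ_n\le T+nQT^{-2s}$ for every $T>0$. □

The next lemma shows that localizing in frequency has almost no effect on the weighted norm. Fix a smooth $H$ supported by $[0,1]$, with $0\le H\le1$ and $|\hat H(y)|\le Ce^{-c\sqrt{|y|}}$. We may take $\|H\|$ arbitrarily near one, by convolving an indicator with a narrow normalized copy of $\exp\{-1/(1-x^2)\}1_{|x|<1}$.

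LEMMA 3.2. *Let $\ell=\ell(L)$, $\delta=L^{-2}$, $I=[\tau,\tau+\ell]$ and $h(t)=H((t-\tau)/\ell)$. Define $w_h$ by $\hat w_h=h\hat w$. As $L\to\infty$, uniformly in $\tau$ and $w$,*

$$\|w_h\|_{g+\delta}\le(1+o(1))\|w\|_g. \tag{3.4}$$

*If $\|w\|_g^2\le ML$ with $1\le M\le5$, then*

$$\|h\hat w\|\le(1+o(1))\sqrt{M\,\Pi_g(L)}\ \bigl(N_I(\hat w)+CL^{-1/2}\bigr). \tag{3.5}$$

PROOF. We have $w_h=\kappa*w$ with $|\kappa(x)|\le C\ell e^{-c\sqrt{\ell|x|}}$. Put $\omega=g+\delta$ and $z=w/\sqrt\omega$. Then

$$\frac{w_h(x)}{\sqrt{\omega(x)}}-(\kappa*z)(x)=\int\kappa(x-y)\Bigl[\sqrt{\omega(y)/\omega(x)}-1\Bigr]z(y)\,dy .$$

By Definition 1(iii), $|\omega'/\omega|\le C(\log L)^C$. The bracket is thus $o(1)$ when $|x-y|\le\ell^{-1/2}$, and it is always $O(L)$. Moreover $\int|\kappa|\le C$ and

$$L\int_{|x|>\ell^{-1/2}}|\kappa|\le CLe^{-c\ell^{1/4}}\to0 .$$

By Young's inequality the difference above has norm $o(1)\|z\|$. Since $\|\kappa*z\|\le\|z\|\le\|w\|_g$, we obtain (3.4).

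Now split $w_h$ as in (3.3). Then $\|w_1\|_g^2\le(1+o(1))ML$, $\|\hat w_2\|\le CL^{-1/2}$ and $N(\hat w_1)\le N_I(\hat w)+\|\hat w_2\|$. Apply Definition 2 to $w_1$ and use (3.2). □

LEMMA 3.3. *If $I$ is an interval of length $\ell\ge1$, and $R\ge1$, $y>0$, then*

$$E\sup_{t\in I}\bigl|\nu_n(e^{itx}1_{|x|>R})\bigr|\le C(\ell/R)^{\gamma/4},\qquad \Pr\Bigl(\sup_I|\xi|>C\ell+y\Bigr)\le e^{-y^2/2}.$$

PROOF. Let $V\subset[-d,d]$ with $d\ge1$, and let $n_V$ count the observations in $V$. With independent random signs $\epsilon_j$, put $S(t)=\sum\epsilon_j1_V(X_j)e^{itX_j}$. For $q=4/\gamma$,

$$\sup_I|S|^q\le\ell^{-1}\int_I|S|^q+q\int_I|S|^{q-1}|S'| .$$

The inequalities of Hölder and Khintchine bound the mean of the right side, given the data, by $Cn_V^{q/2}\ell d$. Symmetrization then gives

$$E\sup_I|\nu_n(e^{itx}1_V)|\le CP(V)^{1/2}(\ell d)^{\gamma/4}.$$

Sum this over the sets $V=\{2^jR<|x|\le2^{j+1}R\}$, $j\ge0$, for which $P(V)\le C(2^jR)^{-\gamma}$. This proves the first assertion. Taking $R=1$ and adding $V=[-1,1]$ gives $E\sup_I|\xi|\le C\ell$. The second assertion follows from the bounded differences inequality. □

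We now describe the noise on a window $I$. For a probability measure $P'$, let $\mathscr B(P';r,\eta)$ be the set of continuous functions $G$ on $I$ such that

$$\sup_{t\in I}\Bigl|G(t)-\int v(x)e^{itx}\,dP'(x)\Bigr|\le\eta\quad\text{for some } v \text{ with }\|v\|_{L^2(P')}\le r .$$

This is the sum of a compact convex set and a closed ball in $C(I)$, so it is closed and convex. For a complex measure $\mu$ on $I$, write $|\mu|$ for its total variation and $u_\mu(x)=\int e^{itx}d\mu(t)$. By the Hahn–Banach theorem, $G\in\mathscr B(P';r,\eta)$ if and only if

$$\mathrm{Re}\int G\,d\mu\le r\|u_\mu\|_{L^2(P')}+\eta|\mu|\quad\text{for all }\mu. \tag{3.6}$$

Let $\Delta=\sup_{|t|\le|I|}|\phi_n(t)-\phi(t)|$. Then $\bigl|(P_n-P)|u_\mu|^2\bigr|\le\Delta|\mu|^2$, and (3.6) yields

$$\mathscr B(P;r,\eta)\subset\mathscr B(P_n;r,\eta+r\sqrt\Delta),\qquad \mathscr B(P_n;r,\eta)\subset\mathscr B(P;r,\eta+r\sqrt\Delta). \tag{3.7}$$

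LEMMA 3.4. *There is $L_0$ such that, if $L_0\le L\le(\log n)^2$, $\tau\ge e^L$, $\ell=\ell(L)$, $I=[\tau,\tau+\ell]$ and $L^{1/4}\le r\le2\sqrt L$, then*

$$\Pr\bigl(\xi\notin\mathscr B(P;r,1/(4\ell))\bigr)\le\exp\{-r^2(1-1/\log L)\}.$$

PROOF. By (3.6) the event in question is $\{Z>1\}$, where

$$Z=\sup\bigl\{\nu_n(\mathrm{Re}\,u_\mu):\ r\|u_\mu\|_{L^2(P)}+|\mu|/(4\ell)\le1\bigr\}.$$

The supremum may be restricted to a countable family. We first show that $EZ\le C/\ell$.

Put $R=\ell^{1+8/\gamma}$ and divide $[-R,R]$ into $d\le CR^2\ell^4$ cells of length at most $1/(R\ell^4)$. Let $\mathcal A$ replace a function by its $P$-average on each cell. Write $u_\mu=e^{i\tau x}V$ and split this function into three parts,

$$e^{i\tau x}(\mathcal AV)1_{|x|\le R},\qquad e^{i\tau x}(V-\mathcal AV)1_{|x|\le R},\qquad u_\mu1_{|x|>R}.$$

The first part has norm at most $1/r$ in a fixed subspace of $L^2(P)$ of dimension at most $d$. It contributes at most $\sqrt d/r\le C/\ell$ to $EZ$.

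The second part is the integral against $\mu$ of the functions

$$e_\sigma(x)=e^{i\tau x}(e^{i\sigma x}-\mathcal Ae^{i\sigma\cdot})1_{|x|\le R},\qquad \sigma=t-\tau\in[0,\ell].$$

Here $e_0=0$. Also $|\partial_\sigma e_\sigma|\le2\ell^{-3}$, because $xe^{i\sigma x}$ has derivative at most $1+\ell R$ in modulus. Hence $E\sup_\sigma|\nu_ne_\sigma|\le2\ell^{-2}$. As $|\mu|\le4\ell$, this part contributes at most $8/\ell$.

By Lemma 3.3 the third part contributes at most $C\ell(\ell/R)^{\gamma/4}=C/\ell$. Thus $EZ\le C/\ell$.

Next, Lemma 3.1(iv) gives $|Pu_\mu^2|\le|\mu|^2\sup_{t\ge2\tau}|\phi(t)|\le C\ell^2e^{-cL}$. The functions $\mathrm{Re}\,u_\mu$ therefore have variance at most $\sigma_*^2$, where $2\sigma_*^2=r^{-2}+C\ell^2e^{-cL}$. After centering they are bounded by $b=8\ell$. For such a family, Bousquet's (2002) inequality states that

$$\Pr(Z\ge EZ+y)\le\exp\Bigl\{-\frac{y^2}{2\sigma_*^2+(4bEZ+2by/3)/\sqrt n}\Bigr\}.$$

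Take $y=1-EZ$. Since $\sqrt n\ge e^{\sqrt L/2}$, the exponent is at most $-r^2(1-C/\ell)$. □

The last two lemmas are uncertainty principles. The first is a Remez inequality of classical type; see Tikhonov and Yuditskii (2018) for the sharp periodic version. We include a short proof, using the mapping behind Pommerenke's (1960) computation of analytic capacity.

LEMMA 3.5. *Let $G=\hat w$, where $w$ is integrable and supported by $[-1,1]$. If $m=|\{t\in\mathbb R:|G(t)|>1\}|$, then $\sup_{\mathbb R}|G|\le e^{m/2}$.*

PROOF. Assume $m>0$. The function $G$ is entire and tends to zero along $\mathbb R$. Thus $|G|\le1$ on $\mathbb R\setminus V$, where $V$ is a finite union of intervals $(\alpha_j,\beta_j)$ with disjoint closures and total length $m$. Put $a=m/2$ and

$$R(z)=\prod_j\frac{z-\beta_j}{z-\alpha_j},\qquad \theta(z)=a\,\frac{1+R(z)}{1-R(z)}.$$

In the upper half-plane $\arg R$ is the angle subtended by $V$, which lies in $(0,\pi)$. So $\theta$ is a real rational function preserving that half-plane, and $\theta(z)\sim z$ at infinity. Its partial fraction expansion gives $|\mathrm{Im}\,\theta|\ge|\mathrm{Im}\,z|$. On $V$ we have $R<0$, hence $-a<\theta<a$.

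It follows that $u=\mathrm{Re}\sqrt{a^2-\theta^2}$ is positive and harmonic on $\Omega=(\mathbb C\setminus\mathbb R)\cup V$. Also

$$2u^2=|a^2-\theta^2|+\mathrm{Re}(a^2-\theta^2)\ge2(\mathrm{Im}\,\theta)^2 .$$

Since $|G(z)|\le e^{|\mathrm{Im}\,z|}\int|w|$, the subharmonic function $\log|G|-u$ is bounded above on $\Omega$. Its upper limit is nonpositive at every finite boundary point. The extended maximum principle gives $\log|G|\le u\le a$ on $V$. □

The second lemma adapts the interpolation method of Nazarov, Sodin and Volberg (2004).

LEMMA 3.6. *Let $M_0=1$, and suppose the positive numbers $a_k=M_{k-1}/M_k$ are nonincreasing with $\sum a_k=\infty$. Put $S=\sum_{k\le c_0\log L}a_k$, where $c_0$ is a small absolute constant. For large $L$, every real function $G$ with $|G^{(k)}|\le M_k$ on $\mathbb R$ for all $k\ge0$ and $\sup G>S^{-1/2}$ satisfies*

$$m:=|\{|G|>L^{-1/2}\}|\ge S/40 .$$

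PROOF. Let $K$ maximize $k^2a_k$ over $k\le c_0\log L$. The terms of $S$ with $k>K$ sum to at most $Ka_K$. Hence $\sum_{k\le K}a_k\ge S/2$, and $K\to\infty$. For $k\le K$ we also have

$$\prod_{j\le k}(a_j/a_K)\le(K^K/K!)^2\le e^{2K}. \tag{3.8}$$

Assume $m<\infty$, and let $G(t_0)>S^{-1/2}$. Tile $[t_0,\infty)$ with intervals of length $d=Ka_K/(2e^3)$. Some tile $J$ begins within $2m$ of $t_0$ and has $|G|\le L^{-1/2}$ on at least half its length. Choose $K$ such points in $J$, spaced at least $d/(2K)$ apart. Let $p$ be the polynomial of degree less than $K$ which interpolates $G$ there.

For $k\le K/2$, Lagrange's formula and (3.8) give, on $J$,

$$|p^{(k)}|\le L^{-1/2}(4e)^K(K/d)^k\le L^{-1/2}(8e^6)^KM_k\le e^{-K}M_k,$$

provided $c_0$ is small. By Rolle's theorem $(G-p)^{(k)}$ has $K-k$ zeros in $J$. Therefore, on $J$,

$$|(G-p)^{(k)}|\le\frac{M_Kd^{K-k}}{(K-k)!}\le M_k\Bigl(\frac{ed}{(K-k)a_K}\Bigr)^{K-k}\le e^{-K}M_k .$$

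The continuous function $B(t)=\max_{k\ge0}|G^{(k)}(t)|/(e^kM_k)$ is thus at most $e^{-K/2}$ on $J$, while $B(t_0)>S^{-1/2}$. Bang's (1953) inequality (Lemma 2.1 of Nazarov *et al.* (2004)) states that, for each integer $j\ge1$,

$$B(t')\le\max\{B(t),e^{-j}\}\exp(e|t-t'|/a_j).$$

So $B$ needs a distance of at least $a_j/e$ to pass between the levels $e^{1-j}$ and $e^{-j}$. Consequently

$$2em\ge\sum_{1+\log S\le j\le K/2}a_j\ge S/6-a_1(1+\log S).$$

Since $S\to\infty$, the lemma follows. □

## 4. Principal results

We evaluate $\Pi_g$ first, because the other proofs use the consequence

$$\Pi_g(L)\ge cL/\log L\qquad(L\text{ large}) \tag{4.1}$$

of Theorem 1.3(i). The proof of Theorem 1.1 does not use Theorem 1.2 and comes last.

PROOF OF THEOREM 1.3. Both lower bounds rest on one observation. Suppose $\delta L\to0$, $\hat w$ is supported by an interval of length $d\ge1$, and $\|w\|/\|w\|_{g+\delta}$ stays away from zero. Scale $w$ so that $\|w\|_{g+\delta}^2=L$ and split it as in (3.3). Then $\|\hat w_2\|\to0$ and $N(\hat w_1)\le\sqrt d+o(1)$. Hence

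$$\Pi_g(L)\ge(1-o(1))\,\frac{2\pi L}{d}\,\frac{\|w\|^2}{\|w\|_{g+\delta}^2}. \tag{4.2}$$

(i) By scaling we may take the interval to be $(-1,1)$, so $D=2$.

For the upper bound let $\|w\|_g^2\le L$. If $\sup|\hat w|\le\sqrt L/\log L$, then (3.1) bounds the ratio in Definition 2 by $1+L/(\log L)^2$. Otherwise apply Lemma 3.5 to $\hat w/\log L$. It shows that $|\hat w|>\log L$ on a set of measure at least $\log L-4\log\log L$. Thus $N(\hat w)^2\ge(1-o(1))\log L$, while $\|\hat w\|^2\le2\pi L\sup g$.

For the lower bound fix $a\in(0,1)$. Put $b=\log L/(2a^2)$, $\delta=1/(L\log L)$ and

$$w(x)=\frac{\sin(b\sqrt{x^2-a^2})}{\sqrt{x^2-a^2}},$$

the transform of Kaiser's window (Kaiser and Schafer (1980)). This function is square integrable and entire of exponential type $b$, so $\hat w$ is supported by $[-b,b]$. We have

$$\int_{|x|>a}w^2\le Cb^2,\qquad \int_{|x|<1/b}w^2\ge cL^{1/a}/b,$$

and $|w|\le b\,e^{b\sqrt{a^2-\eta^2}}$ for $\eta\le|x|\le a$. Since $g$ is bounded below on $[-a,a]$, both $w^2$ and $w^2/(g+\delta)$ concentrate at the origin. Thus $\|w\|^2/\|w\|_{g+\delta}^2\to g(0)$. Use (4.2) with $d=2b$ and let $a\uparrow1$.

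For the other parts, (3.2) allows us to assume $\int g=1$. Put $M_k=\sqrt{m_{2k}}$ and $a_k=M_{k-1}/M_k$, with $a_k=0$ when $M_k=\infty$. The $a_k$ are nonincreasing, and $m_{2k}^{-1/(2k)}=(a_1\cdots a_k)^{1/k}$. By monotonicity and Carleman's inequality,

$$\sum_{k\le K}a_k\le S_g(K)-1\le e\sum_{k\le K}a_k .$$

Changing $K$ by a constant factor changes these sums by at most a constant factor.

(ii) If $\sum a_k<\infty$, use (3.2). Otherwise let $S\asymp S_g(\log L)$ be as in Lemma 3.6, and let $\|w\|_g^2\le L$. If $\sup|\hat w|^2\le L/S$, use (3.1). If not, the lemma applies to $G=\mathrm{Re}(\zeta\hat w)/\sqrt L$ for a suitable $|\zeta|=1$, because $|\hat w^{(k)}|\le\sqrt LM_k$. It gives $N(\hat w)^2\ge S/80$, while $\|\hat w\|^2\le CL$.

(iii) Rescale so that $g(1)>0$. We claim that

$$\inf_{j\ge0}m_{2j}x^{-2j}\le Cx^4g(x)\qquad\text{if }x\ge1\text{ and }g(x)>0. \tag{4.3}$$

By concavity there is $p\ge0$ with $g(y)\le g(x)(x/y)^p$ for all $y>0$. In particular $g(x)x^p\ge g(1)$. If $p<2$, take $j=0$. Otherwise take $j=\lfloor p/2\rfloor-1$, so that $2\le p-2j<4$. Integrating separately over $|y|\le1$ and $|y|>1$ gives $m_{2j}\le1+2g(x)x^p\le Cg(x)x^{2j+4}$. This proves (4.3).

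Let $K=\lceil\log L\rceil$ and $\mathrm{sinc}\,y=\sin y/y$. As in the usual construction for the Denjoy–Carleman theorem, put $W(x)=\prod_{k\le K}\mathrm{sinc}(ea_kx)$. Then $W(x)^2\le m_{2j}x^{-2j}$ for $j\le K$.

If $a_K|x|\ge1$, then $W(x)^2\le e^{-2K}\le L^{-2}$. If $a_K|x|<1$, then $g(x)>0$, since otherwise $g$ would be supported by $[-|x|,|x|]$, forcing $a_K|x|\ge1$. In this case the infimum in (4.3) is also attained at some $j\le K$. As $g\ge g(1)$ on $[-1,1]$, we conclude that

$$W(x)^2\le C(1+x^4)(g(x)+L^{-2})\qquad\text{for all }x.$$

Put $S=1+\sum_{k\le K}a_k$ and $w(x)=W(x)\,\mathrm{sinc}^3(Sx)$. Then $\|w\|^2_{g+L^{-2}}\le C/S$. Also $\|w\|^2\ge c/S$, because $w\ge c$ on $|x|\le1/(10S)$. Finally $\hat w$ is supported by $[-6S,6S]$. By (4.2), $\Pi_g(L)\ge cL/S$. □

PROOF OF THEOREM 1.2. On $\mathscr C_{n,\beta}$ we have $L_n(f)\le\Lambda_n+C$, using Lemma 3.1(iv) when $\beta=1$. The upper bound therefore follows from Theorem 1.1 for the envelope $Ag$, together with (3.2) and (4.1).

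For the lower bounds we prove a local statement. Call a function *smooth* if it and all its derivatives are in $L^2$. Let $f_0$ be a smooth density with $g/A_0\le f_0\le A_0g$, and let $\eta>0$. We construct finite sets $\mathscr E_n$ of smooth densities such that

$$\max_{f\in\mathscr E_n}\Bigl(\sup\frac{|f-f_0|}{g}+\|f-f_0\|_{(s)}\Bigr)\to0 \tag{4.4}$$

and, for large $n$,

$$\min_{f\in\mathscr E_n}J_n(f)\ge n^{-\beta},\qquad R_n(\mathscr E_n)\ge(1-\eta)A_0^{-1}\Pi_g(\Lambda_n). \tag{4.5}$$

Taking $f_0=g$ and $A_0=1$ then completes part (i).

*Step 1: a smooth near-extremal function.* Fix a small $\varepsilon>0$ and let $L$ be large. Take $w^0$ nearly extremal in Definition 2, and $h$ as in Lemma 3.2. Integration over the position $\tau$ gives

$$\int\|h\hat w^0\|^2d\tau=\ell\|H\|^2\|\hat w^0\|^2,\qquad \int N(h\hat w^0)^2d\tau\le\ell N(\hat w^0)^2 .$$

With $\|H\|$ near one, some position therefore has $\|h\hat w^0\|^2\ge(1-\varepsilon/2)\Pi_g(L)N(h\hat w^0)^2>0$.

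By (3.1) and (4.1), $\sup|h\hat w^0|^2\ge cL/\log L$. Lemma 3.1(ii) applies to $h\hat w^0$ on $\mathbb R$ with $M=C\sqrt L$, and gives $N(h\hat w^0)\ge(\log L)^{-C}$.

After a modulation we may assume that the position is $\tau=0$. Put $v=w^0_h/(g+L^{-2})$ and $w=vg$. By (3.3) and (3.4), $\|\hat w-h\hat w^0\|\le CL^{-1/2}$, and so

$$\int|v|^2g\le(1+\varepsilon)L,\qquad \|\hat w\|^2\ge(1-\varepsilon)\Pi_g(L)N(\hat w)^2,\qquad N(\hat w)\ge(\log L)^{-C}. \tag{4.6}$$

The function $w^0_h$ has spectrum in $[0,\ell]$, and $g$ has bounded derivatives. Hence each derivative of $v$ is bounded by a power of $L$, in $L^2$ and uniformly. Each derivative of $w$ and of $v^2g$ is then bounded by a power of $L$ in $L^1$ and in $L^2$.

*Step 2: the family.* Put

$$k=\lceil n^{1-\beta+\varepsilon}\rceil,\quad T=(n/k)^{1/(2s)}n^{-\varepsilon},\quad q=\lfloor T/(kn^\varepsilon)\rfloor,\quad L=(1-2\varepsilon)A_0^{-1}\log q .$$

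For small $\varepsilon$ and large $n$, (1.3) gives $k\le n^{1/2-c}$ and $(1-C\varepsilon)\Lambda_n\le\log q\le\Lambda_n$, where this $C$ depends only on $\beta$ and $s$.

Place disjoint intervals $W_{mj}$, $m\le k$, $j\le q$, of length $n^\varepsilon$ in $[T,2T]$, with centers $\tau_{mj}$. For $\theta\in\{1,\dots,q\}^k$ define

$$u_{mj}=\frac2{\sqrt n}\mathrm{Re}(ve^{-i\tau_{mj}x}),\qquad p_{mj}=g\Bigl(u_{mj}-\int u_{mj}g\Bigr),\qquad f_\theta=f_0+\sum_mp_{m\theta_m}.$$

Then $|f_\theta-f_0|\le kL^Cn^{-1/2}g=o(1)g$. The $f_\theta$ are thus smooth densities, and they form $\mathscr E_n$.

Call a quantity *negligible* if it is smaller than every power of $1/n$, uniformly in $\theta$. Let $F_\theta=\sqrt n\hat f_\theta$ and $F_0=\sqrt n\hat f_0$. By the derivative bounds of Step 1, for $t>0$,

$$F_\theta(t)-F_0(t)=\sum_m\hat w(t-\tau_{m\theta_m})1_{W_{m\theta_m}}(t)+\text{remainder},$$

where the remainder is negligible in $L^2((1+t)^{2s}dt)$. The norm of $\hat w$ outside $[-n^\varepsilon/2,n^\varepsilon/2]$ is negligible, and so is the norm of $F_0$ on $(n^{\varepsilon/2},\infty)$.

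Hence $\|f_\theta-f_0\|_{(s)}^2\le CT^{2s}kL/n+o(1)\to0$, which proves (4.4). By (4.6), $kN(\hat w)^2$ is of larger order than both $n^{\varepsilon/2}$ and $n^{1-\beta}$. Lemma 3.1(iii) then gives

$$\pi nJ_n(f_\theta)=(1+o(1))\,kN(\hat w)^2, \tag{4.7}$$

and with it the first part of (4.5).

*Step 3: the frequencies cannot be found.* Fix $m$ and all coordinates of $\theta$ except $\theta_m$. Let $f^-$ be $f_\theta$ with its $m$-th term removed. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the sample under $f^-$ and $f^-+p_{mj}$.

The function $p_{mj}/f^-$ tends to zero uniformly and has mean zero under $f^-$. Under $\mathbb P_j$, the variable $\log(d\mathbb P_j/d\mathbb P_0)$ therefore has mean

$$(1+o(1))\frac n2\int\frac{p_{mj}^2}{f^-}\le(1+o(1))A_0\Bigl(\int|v|^2g+\mathrm{Re}\int v^2g\,e^{-2i\tau_{mj}x}\Bigr)\le(1-\varepsilon)\log q,$$

and variance $O(\log q)$. Let $\mathcal L$ be any data-dependent set of at most $1/\varepsilon$ indices. Chebyshev's inequality gives

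$$\frac1q\sum_j\mathbb P_j(j\in\mathcal L)\le o(1)+q^{-\varepsilon/2}\sum_j\mathbb P_0(j\in\mathcal L)=o(1). \tag{4.8}$$

Consider a real square integrable estimator, and let $G$ be $\sqrt n$ times its transform. Let $y_j$ be the $L^2(W_{mj})$ norm of $G$, let $b=\|\hat w\|$, and let $\mathbf e_j$ be the unit vectors of $\mathbb R^q$. The norm of $G-F_\theta$ on $\bigcup_jW_{mj}$ is at least $|y-b\,\mathbf e_{\theta_m}|-o(b)$.

If $|y-b\,\mathbf e_j|^2<(1-\varepsilon)b^2$, projection on the line through $y$ shows that $y_j^2>\varepsilon|y|^2$. At most $1/\varepsilon$ indices have this property, so (4.8) applies to them. Summing over $m$ and averaging over $\theta$,

$$q^{-k}\sum_\theta\pi n\,\mathrm{MISE}_\theta\ge(1-2\varepsilon)kb^2\ge(1-3\varepsilon)\,\Pi_g(L)\,kN(\hat w)^2 .$$

By (3.2), $\Pi_g(L)\ge(L/\Lambda_n)\Pi_g(\Lambda_n)$. Together with (4.7), this proves (4.5) when $\varepsilon$ is small.

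*Step 4: one fixed density.* Take $\beta=1$. Let $\mathscr X_0$ consist of the smooth densities with $\|f\|_{(s)}^2<Q$ and $g/A_0\le f\le A_0g$ for some $A_0<A$. Its $L^2$ closure $\mathscr X$ is a nonempty complete metric space contained in $\mathscr C$.

On $\mathscr X$, $J_n$ is continuous. By Fatou's lemma, applied along almost everywhere convergent subsequences, $\mathrm{MISE}(\tilde f_n)$ is lower semicontinuous. So for each $m$ the set

$$\{f\in\mathscr X:\ \mathrm{MISE}(\tilde f_n)>A^{-1}\Pi_g(\Lambda_n)J_n(f)\text{ for some }n\ge m\}$$

is open. It is dense by (4.4) and (4.5), applied at each $f_0\in\mathscr X_0$. Baire's theorem gives a density belonging to all these sets. □

PROOF OF COROLLARY 1.1. The usual smooth step built from $e^{-1/x}$ satisfies Definition 1(iii). So for each $\eta>0$ there is an envelope supported by $[-\eta,1+\eta]$, bounded by $B$ and equal to $B$ on $[0,1]$. Theorems 1.1 and 1.3(i) give the upper bound as $\eta\downarrow0$.

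Using the same step, choose an envelope $g_1$ of integral one which is positive exactly on $(0,1)$, and whose maximum is less than $B$ and attained at $1/2$. Let $g_2$ be a copy of this density, contracted about $1/2$, with maximum greater than $B$. Suppose $Q>\max_j\|g_j\|_{(s)}^2$.

Any mixture $g$ of $g_1$ and $g_2$ is an envelope with $\|g\|_{(s)}^2<Q$. If $g(1/2)<B$, then $\mathscr D(Ag,s,Q)\subset\mathscr C$ for $A=B/g(1/2)$. Apply Theorems 1.2(i) and 1.3(i), and let $g(1/2)\uparrow B$. □

PROOF OF THEOREM 1.1. Write $\Pi=\Pi_g$ and $J_n=J_n(f)$. The main task is to find $L_0$ and $C$ such that, whenever $ke^{L_0}\le T\le n^{\log n}/2$,

$$\mathrm{MISE}(f_{n,k})\le\Pi\bigl(\log(T/k)\bigr)\bigl[(1+\varepsilon)J_n+\varepsilon T^{-2s}\bigr]+Ck/n. \tag{4.9}$$

By Parseval's relation,

$$\pi n\,\mathrm{MISE}(f_{n,k})=E\int_U|\xi|^2+E\int_{(0,\infty)\setminus U}|F|^2. \tag{4.10}$$

In Steps 1 and 2, $o(1)$ denotes a quantity which is uniformly small when $L_0$ is large.

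*Step 1: one window.* Use the notation (1.2), with $L\ge L_0$. Put $I=I_\tau$, $h_\tau(t)=H((t-\tau)/\ell)$ and $N_\tau=N_I(F)$. We show that

$$E\int_{U_\tau}|\xi|^2\le C\ell^6N_\tau^2+Ce^{-L}L^{-2}, \tag{4.11}$$

$$E\int_{I\setminus U_\tau}h_\tau^2|F|^2\le(1+o(1))\,\Pi(L)N_\tau^2+Ce^{-L}L^{-2}. \tag{4.12}$$

Define the events

$$\Omega_1=\{\Delta\le L/\sqrt n,\ \ \xi\in\mathscr B(P;r,1/(4\ell))\},\qquad \Omega_2=\{\xi\in\mathscr B(P;L^{1/4},1/(4\ell))\}.$$

By Lemmas 3.3 and 3.4,

$$\Pr(\Omega_1^c)\le2\exp\{-L-L/(2\log L)\},\qquad \Pr(\Omega_2^c)=o(1).$$

Every admissible $a$ has $|Y-Y_a|\le r$, so

$$|F|\le r+1+|\xi|\quad\text{on }I\setminus U_\tau. \tag{4.13}$$

With $Z=\sup_I|\xi|$, both integrals in (4.11) and (4.12) are therefore at most $\ell(r+1+Z)^2$. By Lemma 3.3, the contribution of $\Omega_1^c$ is at most

$$C\ell L^2\Pr(\Omega_1^c)+C\ell\,E[Z^2;Z>L]\le Ce^{-L}L^{-2}.$$

Now suppose that $\Omega_1$ occurs. Since $L\le(\log n)^2$, we have $r\sqrt\Delta\le1/(4\ell)$. By (3.7), $\xi\in\mathscr B(P_n;r,1/(2\ell))$. Taking $a_j=v(X_j)/\sqrt n$ for the corresponding $v$ gives an admissible vector with $|Y_a-F|\le1/(2\ell)$ on $I$. The minimal set therefore satisfies

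$$|E_\tau|\le|\{t\in I:|F|>1/(2\ell)\}|\le5\ell^2N_\tau^2 .$$

As $|U_\tau|\le\ell^2|E_\tau|$ and $EZ^2\le C\ell^2$, this proves (4.11).

For (4.12) we may assume that $U_\tau=E_\tau$ has measure at most $1/\ell$, since otherwise the integral is zero. Let $a$ now be the minimizer, and write

$$F=Y_a+(Y-Y_a)-\xi .$$

The observations are almost surely distinct, so $Y-Y_a\in\mathscr B(P_n;r,0)\subset\mathscr B(P;r,1/(4\ell))$. It follows that there is a function $w=vf$ with

$$|F-\hat w|\le2/\ell\ \text{ on }I\setminus U_\tau,\qquad \|w\|_g\le\|v\|_{L^2(P)}\le2r .$$

On $\Omega_1\cap\Omega_2$ the bound $2r$ improves to $r+L^{1/4}$. Thus $\|w\|_g^2\le ML$, where $M=5$ in general and $M=1+o(1)$ on $\Omega_2$. Also, by (3.1),

$$N_I(\hat w)\le N_\tau+3\ell^{-1/2}.$$

There are two cases. If $N_\tau\le\ell^{-1/4}$, parts (i) and (ii) of Lemma 3.1 give $\sup_I|\hat w|\le1+C\sqrt L\,\ell^{-\gamma/4}$. By (3.1) and (4.1),

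$$\int_{I\setminus U_\tau}|F|^2\le C(1+L\ell^{-\gamma/2})N_\tau^2=o(1)\,\Pi(L)N_\tau^2 .$$

If $N_\tau>\ell^{-1/4}$, then (3.5) gives

$$\int_{I\setminus U_\tau}h_\tau^2|F|^2\le\bigl(\|h_\tau\hat w\|+2\ell^{-1/2}\bigr)^2\le(1+o(1))\,M\,\Pi(L)N_\tau^2 .$$

The value $M=5$ is needed only with probability $o(1)$. This proves (4.12).

*Step 2: summing the windows.* Put $\tau_0=ke^{L_0}$, $L_*=\log(T/k)$ and $\ell_t=\ell(\log(t/k))$. Windows with $\tau<\tau_0$ lie in $[0,2\tau_0]$. Inequality (4.13) holds for every window, and $E|\xi(t)|^2\le1$. So the range $[0,2\tau_0]$ contributes at most $Ck$ to (4.10).

The windows with $\tau\ge\tau_0$ which contain a given $t$ have $\ell_\tau=(1+o(1))\ell_t$. Comparison with Riemann integrals gives

$$\sum_{\tau\ge\tau_0}\ell_\tau^{-1}1_{I_\tau}(t)\le1+o(1)\quad\text{for all }t,$$

$$\sum_{\tau_0\le\tau\le T}\ell_\tau^{-1}h_\tau(t)^2\ge\|H\|^2-o(1)\quad\text{for }2\tau_0\le t\le T .$$

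By Lemma 3.1, $N_{(\tau_0,\infty)}(F)^2\le(1+o(1))\pi nJ_n$. The remainders in (4.11) and (4.12) sum to at most

$$C\sum_{\tau\ge\tau_0}\frac{k}{\tau\log^2(\tau/k)}\le Ck .$$

Divide (4.12) by $\ell_\tau$ and sum over $\tau_0\le\tau\le T$. A point outside $U$ is outside every $U_\tau$, so

$$E\int_{[2\tau_0,T]\setminus U}|F|^2\le(1+o(1))\|H\|^{-2}\,\Pi(L_*)\,\pi nJ_n+Ck .$$

The discarded frequencies beyond $T$ contribute at most $nQT^{-2s}$.

Summing (4.11) gives

$$E\int_{U\cap(2\tau_0,\infty)}|\xi|^2\le C\int_{\tau_0}^\infty\frac{\ell_t^7|F|^2}{1+|F|^2}\,dt+Ck\le C\ell(L_*)^7\,n(J_n+T^{-2s})+Ck .$$

For the last inequality, note that on $[2^jT,2^{j+1}T]$ we have $\ell_t\le\ell(L_*)\ell(j+2)$ and $\int|F|^2\le nQ(2^jT)^{-2s}$. By (4.1), $\ell(L_*)^7=o(1)\Pi(L_*)$. Choosing $\|H\|$ near one and then $L_0$ large proves (4.9).

*Step 3: choosing $k$.* Let $m=\lceil n/b_n\rceil$ and $n'=n-m$. For large $n$ we have $f\le b_n$, so truncation does not increase the error.

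Condition on the training sample. Denote the candidates by $f_1,\dots,f_p$, where $p\le1+\log_2n$, and let $f_\circ$ be the one closest to $f$. With $P_m'$ the empirical measure of the held-out sample,

$$\|f_n^*-f\|^2\le\|f_\circ-f\|^2+2(P_m'-P)(f_n^*-f_\circ).$$

The function $f_j-f_\circ$ is bounded by $b_n$ and has variance at most $4b_n\|f_j-f\|^2$. By Bernstein's inequality, with probability at least $1-pe^{-x}$,

$$2(P_m'-P)(f_j-f_\circ)\le\frac{\varepsilon}{1+\varepsilon}\|f_j-f\|^2+\frac{Cb_nx}m\qquad\text{for all }j.$$

Integrating over $x$ and then over the training sample gives

$$\mathrm{MISE}(f_n^*)\le(1+\varepsilon)\min_k\mathrm{MISE}(f_{n',k})+Cb_n^3/n. \tag{4.14}$$

Let $k$ be the least of $1,2,4,\dots$ which is at least $nJ_n$. By Lemma 3.1(iv), $k\le CnJ_n\le n$ for large $n$, and $J_{n'}\le(n/n')J_n$. Put $T=\max\{J_n^{-1/(2s)},ke^{L_0}\}$. This is at most a power of $n$, and

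$$T^{-2s}\le J_n,\qquad \log(T/k)\le\max\{L_n(f),L_0\}.$$

For large $n$, (4.9) with sample size $n'$ therefore bounds the minimum in (4.14) by $[(1+3\varepsilon)\Pi(L_n(f))+C]J_n$.

If $nJ_n\ge b_n^3$, the last term of (4.14) is at most $CJ_n$. Otherwise $L_n(f)\ge c\log n$, and (4.1) with $nJ_n\ge c$ shows that the term is at most $\varepsilon\Pi(L_n(f))J_n$ for large $n$. Since $\varepsilon$ is arbitrary, the theorem follows. □
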